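\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Ei}{Ei}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title[Dependence of Hankel type limits on the index]{Dependence on the index of the limiting spectral distribution of Hankel type random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hankel matrix, Reverse Circulant matrix, limiting spectral distribution, box spline, bimodality}
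\subjclass[2020]{Primary 60B20; secondary 15B52, 41A15.}

\begin{document}

\begin{abstract}
The limiting spectral distribution $F_\theta$ of the random matrices with link function $i+j \pmod{\lfloor n/\theta\rfloor}$ and standardized i.i.d.\ input is known to be weakly continuous in $\theta$. We show that it is locally Lipschitz in the uniform norm, and we find its exact smoothness in $\theta$ as a tempered distribution. It has derivatives of all orders at each irrational point, exactly $2q-2$ derivatives at each reduced fraction $p/q>1/2$, and exactly three at $1/2$. We also give a uniform first order expansion on both sides of every positive integer. As $\theta\uparrow1$, a small copy of the Hankel law appears at the origin. Hence $F_\theta$ is not bimodal when $\theta<1$ is close enough to $1$, contrary to what simulations had suggested.
\end{abstract}
\maketitle

\section{Introduction}
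The \emph{empirical spectral distribution} (ESD) of a real symmetric matrix of order $n$ puts mass $1/n$ at each eigenvalue. If the ESDs of a sequence of random matrices converge weakly, almost surely, to a non-random law, that law is the \emph{limiting spectral distribution} (LSD). We are concerned with \emph{patterned matrices} $n^{-1/2}((X_{L(i,j)}))$, built from an input sequence $\{X_i\}$ and a link function $L$. See \cite{BS} for their general theory.

The link function $i+j$ gives the Hankel matrix. Bryc, Dembo and Jiang \cite[Theorem 1.2]{BDJ} proved that its LSD $F_H$ exists, is symmetric and is not unimodal. The link function $i+j \pmod n$ gives the Reverse Circulant matrix, whose LSD has density $|x|e^{-x^2}$ \cite{BM}. Recently Bose and Vishwakarma \cite{BV} described $F_H$ as the law of a sum of two non-commutative variables, each having this density.

Basak, Bose and Mukherjee \cite{BBM} joined the two models by the family
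\[
A_n^\theta=n^{-1/2}\big(\big(X_{(i+j)\bmod\lfloor n/\theta\rfloor}\big)\big)_{1\le i,j\le n},\qquad \theta\in(0,\infty).
\]
It is Hankel for $\theta\le1/2$ and Reverse Circulant for $\theta=1$. Their main theorem says that the LSD $F_\theta$ exists and is weakly continuous in $\theta$. They identified $F_\theta$ for integer $\theta$ and computed its fourth moment, which has a corner at each integer. They also reported, on the basis of simulations, that $F_\theta$ is bimodal for every $\theta$ once its mass at zero is removed. We know of no sharper result on the dependence on $\theta$.

We first strengthen weak continuity to the bound $\sup_x|F_\theta(x)-F_{\theta'}(x)|\le|\log(\theta/\theta')|$. We then determine, at every point, how many derivatives in $\theta$ the limit has when it is integrated against test functions (Theorem \ref{thm:main}). The answer depends on the arithmetic of $\theta$. For instance, $\theta\mapsto\int e^x\,dF_\theta(x)$ has derivatives of all orders at every irrational point, but exactly $2q-2$ at a reduced fraction $p/q>1/2$. Thus it is $C^\infty$ on no subinterval of $(1/2,\infty)$.

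Next we expand $F_\theta(x)$ to first order around each integer $\theta$, uniformly in $x$ (Theorem \ref{thm:exp}). At $\theta=1-\eps$ the expansion contains a copy of $F_H$ of mass $\eps$ and width $\sqrt{\eps/\log(1/\eps)}$. It follows that $F_{1-\eps}$ has at least four modes for all small $\eps$ (Corollary \ref{cor:modes}). We do not settle whether $F_H$ itself is bimodal.

The proofs draw on several known ideas. The word limits turn out to be sums of values of box splines, whose piecewise polynomial structure and wall crossing behavior are classical \cite{dBHR,BoV}. Sen and Vir\'ag \cite{SV} studied the Gaussian Toeplitz matrix as a compression of a circulant, and we treat our matrices in the same way. We also use a dilation argument in the spirit of Hislop and Klopp \cite{HK}, Lloyd's replacement of Cauchy variables by a complex constant \cite{Ll}, and the Lindeberg method for resolvents \cite{Ch}.

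Section \ref{sec:prelim} fixes notation and states the results. Section \ref{sec:lsd} proves the Lipschitz bound, the expansion and the failure of bimodality. Section \ref{sec:words} analyzes the word limits and proves the statements on smoothness.

\section{Preliminaries and Main Results}\label{sec:prelim}
The following assumption is in force throughout.

\medskip\noindent
\textbf{Assumption.} The $X_i$ are independent, with mean $0$ and variance $1$. They are either identically distributed or have uniformly bounded moments of every order.
\medskip

A \emph{circuit} of length $2k$ is a map $\pi:\Z/2k\Z\to\{1,\dots,n\}$. A \emph{pair-matched word} is a string $w=w[1]\cdots w[2k]$ in which every letter occurs twice, taken up to renaming of the letters. It is \emph{symmetric} if every letter occupies one odd and one even position. There are $k!$ symmetric words. Let $\Pi^*_{n,m}(w)$ be the set of circuits such that
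\[
w[i]=w[j]\ \Longrightarrow\ \pi(i-1)+\pi(i)\equiv\pi(j-1)+\pi(j)\pmod m .
\]
By \cite[Theorems 2.1 and 2.2]{BBM}, the \emph{word limits}
$p_\theta(w)=\lim n^{-k-1}\#\Pi^*_{n,\lfloor n/\theta\rfloor}(w)$
exist, and $A_n^\theta$ has a symmetric LSD $F_\theta$ with even moments $\beta^{(\theta)}_{2k}=\sum_wp_\theta(w)$. In particular $F_\theta$ does not depend on the input. We write $\bar F=1-F$.

We shall use a geometric form of the word limits. Let $G=(V,E)$ be a directed multigraph. For a flow $y\in\R^E$, let $\partial y(v)$ be the sum of $y$ over the edges leaving the node $v$, minus the sum over the edges entering it. Then $\partial y$ lies in the space $\R_0^V$ of vectors with sum zero. We normalize volume there so that $\Z_0^V=\Z^V\cap\R^V_0$ has covolume one. Let $M_G$ be the law of $\partial U$, where $U$ is uniform on $[-\frac12,\frac12]^E$.

Suppose that $G$ is connected, and fix any spanning tree. The map that sends $y$ to $\partial y$ together with the non-tree coordinates of $y$ is unimodular. So $M_G$ has the density
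\begin{equation}\label{eq:M}
M_G(x)=\operatorname{vol}\{y\in[-\tfrac12,\tfrac12]^E:\partial y=x\},
\end{equation}
where volume is measured in the non-tree coordinates. This is the box spline of $G$.

For a symmetric word $w$, let $G_w$ have the letters of $w$ as nodes. For each $i\in\Z/2k\Z$ it has an edge joining $w[i]$ and $w[i+1]$, directed from the odd position to the even one. This graph is connected, and every node has two outgoing and two incoming edges. Put $M_w=M_{G_w}$. The following is a reformulation of \cite[Theorem 2.1 and Remark 3.2]{BBM}.

\begin{prop}\label{prop:repr}
Let $n,m\to\infty$ with $n/m\to\theta\in(0,\infty)$. Then $n^{-k-1}\#\Pi^*_{n,m}(w)\to p_\theta(w)$ for every pair-matched word $w$ of length $2k$. The limit is zero unless $w$ is symmetric. If $w$ is symmetric, then $M_w$ is continuous and
\begin{equation}\label{eq:repr}
p_\theta(w)=\sum_{\gamma\in\Z_0^V}M_w(\gamma/\theta)\le(\theta+1)^{k-1}.
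\end{equation}
\end{prop}

To state the main theorem, define
\[
\kappa(\theta)=\begin{cases}
2q-1&\text{if $\theta=p/q>1/2$ in lowest terms},\\
4&\text{if $\theta=1/2$},\\
\infty&\text{if $\theta<1/2$ or $\theta$ is irrational}.
\end{cases}
\]
By a \emph{test function} we mean a polynomial, a function $e^{sx}$ with $s\in\R$, or a Schwartz function. For a test function $g$, put $\Phi_g(\theta)=\int g\,dF_\theta$.

\begin{theorem}\label{thm:main}
(i) For all $\theta,\theta'>0$,
\[
\sup_{x\in\R}|F_\theta(x)-F_{\theta'}(x)|\le|\log(\theta/\theta')| .
\]

\noindent(ii) Let $\theta_0>0$ and let $\nu$ be an integer with $0\le\nu<\kappa(\theta_0)$. There is a neighborhood of $\theta_0$ on which $\Phi_g$ is of class $C^\nu$ for every test function $g$.

\noindent(iii) Suppose that $\kappa=\kappa(\theta_0)<\infty$. Then for every test function $g$, the function $\Phi_g$ has left and right derivatives of order $\kappa$ at $\theta_0$. The jump $\Phi_g^{(\kappa)}(\theta_0+)-\Phi_g^{(\kappa)}(\theta_0-)$ is strictly positive for every $g(x)=e^{sx}$ with $s\ne0$, and for some $g(x)=x^{2k}$. It is non-zero for some $g\in C_c^\infty(\R)$.
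\end{theorem}

\begin{remark}
For $\theta>1$ the rank of $A_n^\theta$ is at most $n/\theta$, so $F_\theta(0)-F_1(0)\ge\frac12(1-1/\theta)$. Hence the constant $1$ in (i) cannot be replaced by any constant below $1/2$.
\end{remark}

The least regular points are the integers. For a positive integer $\ell$, \cite[Theorem 2.3]{BBM} says that $\bar F_\ell(\sqrt\ell\,x)=e^{-x^2}/(2\ell)$ for $x>0$. We find the next term. For $x>0$, $\sigma=\pm1$ and $0<\eps<1/2$, let
\begin{gather*}
\Gamma(x)=x^2e^{-x^2}\big(i\pi-\Ei(x^2)\big),\qquad s_\eps=\sqrt{\frac{\eps}{\log(1/\eps)}},\\
\Psi_{\ell,\sigma}(x)=\frac1{\pi\ell}\Arg\big(\ell+\sigma+\sigma\Gamma(x)\big)-\frac{\sigma(1+x^2)e^{-x^2}}{2\ell^2}.
\end{gather*}
Here $\Ei(u)=\mathrm{p.v.}\int_{-\infty}^ue^t\,dt/t$, and $\Arg$ takes values in $(-\pi,\pi]$.

\begin{theorem}\label{thm:exp}
Fix a positive integer $\ell$ and $\sigma=\pm1$. The following hold as $\eps\downarrow0$, uniformly in $x>0$. If $(\ell,\sigma)\ne(1,-1)$, then
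\[
\bar F_{\ell+\sigma\eps}(\sqrt\ell\,x)=\frac{e^{-x^2}}{2\ell}+\eps\Psi_{\ell,\sigma}(x)+o(\eps).
\]
In the remaining case,
\begin{equation}\label{eq:layer}
\bar F_{1-\eps}(x)=\frac{e^{-x^2}}{2}+\eps\Psi_{1,-1}(x)+\eps\bar F_H(x/s_\eps)+o(\eps).
\end{equation}
\end{theorem}

The \emph{mean density} of a law on an interval is the mass of the interval divided by its length.

\begin{cor}\label{cor:modes}
For every sufficiently small $\eps>0$, there are five disjoint intervals in $(0,\infty)$ on which the mean densities of $F_{1-\eps}$, read from left to right, satisfy
\[
a_1<a_2>a_3<a_4>a_5 .
\]
Moreover $a_2\asymp\sqrt{\eps\log(1/\eps)}$ and $a_3\asymp\sqrt\eps$. In this sense $F_{1-\eps}$ has at least two modes on each half-line. In particular it is not bimodal, whether or not any mass at zero is removed.
\end{cor}

\begin{remark}
The two new peaks have total mass about $\eps$, and the ratio $a_2/a_3$ grows only like $\sqrt{\log(1/\eps)}$. This makes them hard to see in a simulation. Our proof gives no numerical threshold for $\eps$.
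\end{remark}

\section{The LSD}\label{sec:lsd}

\begin{proof}[Proof of Proposition \ref{prop:repr}]
Put $s_i=\pi(i-1)+\pi(i)$. On $\Pi^*_{n,m}(w)$, each of the $k$ linear forms $s_i-s_j$, with $i<j$ and $w[i]=w[j]$, takes boundedly many values. Up to scalars, the only linear relation among the $s_i$ is $\sum(-1)^is_i=0$. So if $w$ is not symmetric, the $k$ forms are independent and $\#\Pi^*_{n,m}(w)=O(n^k)$.

Let $w$ be symmetric. Constant flows on $G_w$ lie in the kernel of $\partial$, so no coordinate $y_e$ is constant on $\{\partial y=x\}$. Dominated convergence in \eqref{eq:M} then shows that $M_w$ is continuous.

View $\pi$ as a flow on $G_w$. It lies in $\Pi^*_{n,m}(w)$ exactly when $\partial\pi=m\gamma$ for some $\gamma\in\Z^V_0$, and only boundedly many $\gamma$ can occur. The flow $y=\pi/n-1/2$ has $\partial y=m\gamma/n$. Counting lattice points in the $k+1$ non-tree coordinates, we see that each $\gamma$ contributes $n^{k+1}M_w(m\gamma/n)+O(n^k)$ circuits. This gives the sum in \eqref{eq:repr}, which depends only on $\theta$. Finally, the non-tree coordinates determine the other $k-1$ modulo $m$. Hence $\#\Pi^*_{n,m}(w)\le n^{k+1}\lceil n/m\rceil^{k-1}$.
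\end{proof}

In the rest of this section the input is standard Gaussian, $m$ is odd, and
\[
B_n=m^{-1/2}((X_{(a+b)\bmod m}))_{1\le a,b\le n}.
\]
By Wick's formula, Proposition \ref{prop:repr} and Carleman's condition, the expected ESD of $\sqrt{m/n}\,B_n$ converges to $F_\theta$ whenever $n/m\to\theta$. We write $n_\pm(A)$ for the numbers of positive and negative eigenvalues of $A$.

Taking the discrete Fourier transform of $(X_0,\dots,X_{m-1})$ gives
\begin{equation}\label{eq:fourier}
B_n=\xi P_0+\sum_{j=1}^{(m-1)/2}\rho_j(P_j-P_j'),\qquad P_j=u_ju_j^T,\quad P'_j=u'_ju_j'^T .
\end{equation}
Here $u_0(a)=m^{-1/2}$ and, for $j\ge1$, the real vectors $u_j,u_j'$ are given by
\[
u_j(a)+iu_j'(a)=\sqrt{2/m}\,\exp\big(i\phi_j+2\pi ija/m\big).
\]
The variable $\xi$ is standard Gaussian, $\rho_j\ge0$, $\rho_j^2$ is standard exponential, $\phi_j$ is uniform on $[0,\pi)$, and all these variables are independent. For $n=m$ the $m$ vectors form an orthonormal basis. Sums over $j$ will always run over $1\le j\le(m-1)/2$.

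We need the following auxiliary estimates.

\begin{lemma}\label{lem:dil}
For $\theta>0$ and $0<x<x'$,
\[
\bar F_\theta(x)-\bar F_\theta(x')\le\frac{\log(x'/x)}{e\theta}.
\]
Moreover $F_H$ is continuous on $\R$.
\end{lemma}

\begin{proof}
Discard the rank one term in \eqref{eq:fourier}, and let $N(x)$ count the eigenvalues above $x$. This is also the number of eigenvalues above $1$ after every $\rho_j$ is divided by $x$. Differentiating the joint density of the variables $\rho_j/x$ gives
\[
-x\frac{d}{dx}\E N(x)=\sum_j\E\big[2(\rho_j^2-1)N(x)\big].
\]
A change in $\rho_j$ adds a matrix with at most one positive and one negative eigenvalue. So, with the other variables fixed, $N(x)$ takes at most two consecutive values. Since $\E\rho_j^2=1$, each summand is at most $2\E(\rho_j^2-1)_+=2/e$. Integrating, dividing by $n$ and passing to the limit proves the inequality.

It remains to exclude an atom of $F_H$ at zero. Let $H$ be the Gaussian Hankel matrix of order $m$, scaled by $m^{-1/2}$. Taking sums and differences of inputs whose indices differ by $m$, as in \cite{BV}, we can write $\sqrt2H=B_m+B'$ with $B'$ independent of $B_m$. Condition on $B'$ and the $\phi_j$. Then $\det(\sqrt2H)$ is a polynomial of degree one in $\xi$ and two in each $\rho_j$, and the coefficient of $\xi\prod\rho_j^2$ is $\pm1$.

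These variables have bounded densities, so $\E\log|\xi-z|$ and $\E\log|\rho_j-z|$ are bounded below uniformly in $z\in\mathbb C$. Factoring and integrating one variable at a time gives $\E\log|\det H|\ge-Cm$. Since $\E\tr H^2=m$, the expected number of eigenvalues in $(-t,t)$ is at most $C'm/\log(1/t)$ for $0<t<1$. Let $m\to\infty$ and then $t\to0$.
\end{proof}

In particular $F_\theta$ has no atom in $(0,\infty)$. So for $x>0$ and $n/m\to\theta$,
\begin{equation}\label{eq:count}
m^{-1}\E\, n_+(B_n-x)\longrightarrow\theta\bar F_\theta(x/\sqrt\theta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
As $F_\theta=F_H$ for $\theta\le1/2$, we may assume $1/2\le\theta<\theta'$. By symmetry and right continuity it is enough to treat $x>0$. Put $\lambda=\log(\theta'/\theta)\ge1-\theta/\theta'$. The matrix $B_{\lfloor\theta m\rfloor}$ is a principal submatrix of $B_{\lfloor\theta'm\rfloor}$. Interlacing and \eqref{eq:count} give
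\[
0\le\theta'\bar F_{\theta'}(x)-\theta\bar F_\theta(e^{\lambda/2}x)\le\theta'-\theta .
\]
The right inequality yields $\bar F_{\theta'}(x)\le\bar F_\theta(x)+\lambda$. The left one, with Lemma \ref{lem:dil} and $\bar F_\theta(x)\le1/2$, yields
\[
\bar F_{\theta'}(x)\ge\frac\theta{\theta'}\bar F_\theta(x)-\frac{\lambda}{2e\theta'}\ge\bar F_\theta(x)-\frac\lambda2-\frac\lambda e\ge\bar F_\theta(x)-\lambda .\qedhere
\]
\end{proof}

We turn to Theorem \ref{thm:exp}. Let $0<\eps<1/2$ and put
\[
\theta=\ell+\sigma\eps,\quad r=\lfloor\eps m\rfloor,\quad n=\ell m+\sigma r,\quad b=1+\sigma\ell,\quad R=B_m .
\]
Note that $b\ne1$, and that $b=0$ exactly when $(\ell,\sigma)=(1,-1)$. Let $Q$ be the $r\times m$ matrix that selects the first $r$ coordinates if $\sigma=1$, and the last $r$ if $\sigma=-1$. For fixed $x>0$ the matrix
\[
K=xQ(R-x)^{-1}Q^T
\]
is defined almost surely. The next lemma reduces the problem to this small matrix.

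\begin{lemma}\label{lem:inertia}
$n_+(B_n-\ell x)=n_+(R-x)+n_-(K+b)-r\,\I(\sigma=-1)$.
\end{lemma}

\begin{proof}
We count the positive eigenvalues of
\[
\mathcal B=\begin{pmatrix}R-x&Q^T\\Q&-(b/x)I\end{pmatrix}
\]
in two ways. The Schur complement of the upper block gives $n_+(\mathcal B)=n_+(R-x)+n_-(K+b)$. We must show that $n_+(\mathcal B)=n_+(B_n-\ell x)+r\,\I(\sigma=-1)$.

If $b=0$, then $\mathcal B$ is congruent to $(B_n-x)\oplus\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, which proves the claim.

If $b\ne0$, the Schur complement of the lower block gives
\[
n_+(\mathcal B)=r\,\I(\sigma=-1)+n_+(R-x+xb^{-1}Q^TQ).
\]
Write $B_n=J^TRJ$, where $J$ is the $m\times n$ matrix with $J_{ij}=\I(i\equiv j \bmod m)$. Then $D=JJ^T=\ell I+\sigma Q^TQ$ is positive definite and $\ell D^{-1}=I-b^{-1}Q^TQ$. The matrices $B_n$ and $D^{1/2}RD^{1/2}$ have the same non-zero eigenvalues. Hence $n_+(B_n-\ell x)=n_+(R-\ell xD^{-1})$, as required.
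\end{proof}

By \eqref{eq:count}, the limit $\zeta_\eps(x)=\lim_m r^{-1}\E\,n_-(K+b)$ exists, and
\begin{equation}\label{eq:shift}
\theta\bar F_\theta(\ell x/\sqrt\theta)=\tfrac12e^{-x^2}+\eps\big(\zeta_\eps(x)-\I(\sigma=-1)\big).
\end{equation}

\begin{prop}\label{prop:zeta}
As $\eps\downarrow0$, uniformly in $x>0$,
\[
\zeta_\eps(x)=\frac1\pi\Arg(b+\Gamma(x))+\I(b=0)\bar F_H(x/s_\eps)+o(1).
\]
\end{prop}

\begin{proof}
By compactness it suffices to consider sequences of pairs $(\eps,x)$ with
\[
\eps\to0,\qquad x\to x_0\in[0,\infty],\qquad x/s_\eps\to y\in[0,\infty].
\]
Along such a sequence, let $m$ grow so fast that $r\to\infty$ and $r^{-1}\E\,n_-(K+b)-\zeta_\eps(x)\to0$.

In this proof $u_j,u_j',P_j,P_j'$ are restricted to the $r$ coordinates selected by $Q$, and $\rho$ has the law of $\rho_j$. Up to a matrix of rank one, which we ignore,
\begin{equation}\label{eq:K}
K=\sum_j\frac{x}{\rho_j-x}P_j-\sum_j\frac{x}{\rho_j+x}P_j' .
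\end{equation}

For a random $r\times r$ matrix put $\|A\|_2^2=r^{-1}\E\tr AA^*$. By the Hoffman--Wielandt inequality, a symmetric perturbation that tends to zero in this norm does not affect the weak limit of the expected ESD. For $j\ge1$ we have $\tr P_j+\tr P_j'=2r/m\le2\eps$ and $\E P_j=\E P_j'$. Also $\sum_j\E P_j=\frac12(I-P_0)$ and $\|P_0\|_2^2\le\eps$. Adding the variances of independent summands, we get for every real function $f$ with $\E f(\rho)^2<\infty$ that
\begin{equation}\label{eq:var}
\Big\|\sum_jf(\rho_j)P_j-\tfrac12\E f(\rho)\,I\Big\|_2\le2\sqrt{\eps\,\E f(\rho)^2}.
\end{equation}
The same holds with $P_j'$ in place of $P_j$.

\medskip\noindent
\textbf{Case I: $b\neq0$ or $x_0\ne0$.}
For $\im z>0$ let
\[
\Gamma_+(z)=\E\frac z{\rho-z}=-1+i\int_0^\infty e^{itz}\,\E[\rho e^{-it\rho}]\,dt .
\]
Two integrations by parts give $\E[\rho e^{-it\rho}]=O(t^{-2})$. So $\Gamma_+$ extends continuously to the closed upper half-plane together with $\infty$, and $\Gamma_+(0)=0$, $\Gamma_+(\infty)=-1$. For $x>0$ we have $\im\Gamma_+(x)>0$ and
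\[
\frac12\Gamma_+(x)-\frac12\E\frac x{\rho+x}=\lim_{\eta\downarrow0}\int_0^\infty\frac{x^2e^{-u}\,du}{u-x^2-i\eta}=\Gamma(x).
\]
Thus $\Gamma$ is continuous on $[0,\infty]$, with $\Gamma(0)=0$ and $\Gamma(\infty)=-1$.

Fix $z$ with $\eta=\im z>0$. In the matrix $z+\sum_jY_jP_j$, where $Y_j=x/(\rho_j-x)$, replace the $Y_j$ one at a time by the constant $c=\Gamma_+(x)$. At step $j$ let $W$ be the current matrix without its $j$-th term. Its imaginary part is at least $\eta I$, so $\|W^{-1}\|\le1/\eta$. For $\im t\ge0$,
\[
\tr(W+tP_j)^{-1}-\tr W^{-1}=-\frac{t\,a'}{1+ta},\qquad a=u_j^TW^{-1}u_j,\quad a'=u_j^TW^{-2}u_j .
\]
Here $|a|\le2\eps/\eta$, $|a'|\le2\eps/\eta^2$, and $\im a<0$ almost surely. The pair $(W,u_j)$ is independent of $\rho_j$. Integrating over $\rho_j$ alone gives
\[
\E_{\rho_j}\frac{Y_j}{1+Y_ja}=\E_{\rho_j}\frac{x}{\rho_j-x(1-a)}=\frac{\Gamma_+(x(1-a))}{1-a}.
\]
Both this quantity and $c/(1+ca)$ equal $\Gamma_+(x_0)+o(1)$, uniformly in $a$. So each step changes the expected trace of the inverse by $o(\eps)$, and the total change is $o(r)$. Applying \eqref{eq:var} with $f=1$ to the final matrix, we obtain
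\[
\frac1r\E\tr\Big(z+\sum_jY_jP_j\Big)^{-1}\longrightarrow\frac1{z+\Gamma_+(x_0)/2}.
\]
This is the transform of the Cauchy law with parameter $\Gamma_+(x_0)/2$, by which we mean the law whose center and scale are the real and imaginary parts of that number. It is a point mass if the scale is zero.

By \eqref{eq:var}, the second sum in \eqref{eq:K} is within $2\sqrt\eps$ of $\frac12\E[x/(\rho+x)]I$. So the expected ESD of $K+b$ tends to the Cauchy law with parameter $b+\Gamma(x_0)$. In the present case this parameter is not zero. The law therefore has no atom at zero, and it gives mass $\pi^{-1}\Arg(b+\Gamma(x_0))$ to $(-\infty,0)$. If $b=0$, then $x_0>0$ and $\bar F_H(x/s_\eps)\to0$. This settles Case I.

\medskip\noindent
\textbf{Case II: $b=0$ and $x_0=0$.}
Since $\Ei(x^2)\to-\infty$, we have $\Arg\Gamma(x)\to0$. So we must show that $r^{-1}\E\,n_-(K)\to\bar F_H(y)$. Fix $\delta\in(0,1)$, on which implied constants may depend, and put
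\begin{gather*}
Z_j=\frac{\I(|\rho_j^2-x^2|>\delta\eps)}{\rho_j^2-x^2},\\
T=\sum_jZ_j(P_j+P_j'),\qquad S=\sum_j\rho_jZ_j(P_j-P_j').
\end{gather*}
By \eqref{eq:K}, the matrices $K/x$ and $xT+S$ differ by a matrix of expected rank at most $2\delta\eps m\sim2\delta r$. As $\delta$ is arbitrary, it is enough to prove
\begin{equation}\label{eq:goal}
r^{-1}\E\,n_-(xT+S)\to\bar F_H(y).
\end{equation}

Put $\Lambda=\E Z_j$ and $\tau^2=\E\rho_j^2Z_j^2$. Pairing the values $t$ and $-t$ of $\rho_j^2-x^2$ for $|t|<x^2$ gives
\[
\Lambda=e^{-x^2}\int_{\max(x^2,\delta\eps)}^\infty\frac{e^{-t}}t\,dt+O(x^2)\sim\log\frac1{\max(x^2,\eps)}\to\infty .
\]
Also $\E Z_j^2\le2/(\delta\eps)$ and $\rho_j^2Z_j^2=Z_j+x^2Z_j^2$. Together with \eqref{eq:var}, these give
\begin{equation}\label{eq:TS}
\tau^2=\Lambda+O(x^2/\eps),\qquad\|T-\Lambda I\|_2=O(1),\qquad\|S\|_2\le4\tau\sqrt\eps .
\end{equation}

Suppose first that $y=\infty$. Then
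\[
\Big\|\frac{xT+S}{x\Lambda}-I\Big\|_2^2=O\Big(\frac1{\Lambda^2}+\frac\eps{x^2\Lambda}\Big).
\]
The last fraction is at most $1/\Lambda$ when $x^2\ge\eps$, and is $O(s_\eps^2/x^2)$ otherwise. So the right side tends to zero, and \eqref{eq:goal} holds with limit $0$.

Now suppose that $y<\infty$. Then $x^2=o(\eps)$ and $\tau^2\sim\Lambda\sim\log(1/\eps)$. By \eqref{eq:TS},
\[
\big\|xT/(\tau\sqrt\eps)-yI\big\|_2\to0 .
\]
Write $S/(\tau\sqrt\eps)=\sum_j\tilde\rho_j\Delta_j$, where $\tilde\rho_j=\rho_jZ_j/\tau$ and $\Delta_j=\eps^{-1/2}(P_j-P_j')$. The matrix $\Delta_j$ is independent of $\rho_j$. It has mean zero, rank at most two and norm at most $2\sqrt\eps$. Moreover $\E\tilde\rho_j^2=1=\E\rho_j^2$, and $\eps\tilde\rho_j^2\le2/(\delta\tau^2)$ eventually. Hence $\sqrt\eps\,\E|\tilde\rho_j|^3\to0$.

Fix $z$ with $\im z>0$. In $\E\tr(z+\sum\tilde\rho_j\Delta_j)^{-1}$, replace the $\tilde\rho_j$ by the $\rho_j$ one at a time, expanding the inverse to second order in the $j$-th summand. The first order terms have mean zero, and the second order terms have equal means. The remainders contribute at most
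\[
C(\im z)^{-4}\eps^{3/2}\big(\E|\tilde\rho_j|^3+\E\rho_j^3\big)=o(\eps).
\]
The total change is again $o(r)$.

Up to rank one, $\sum\rho_j\Delta_j$ equals $\eps^{-1/2}QRQ^T$. Since $2r\le m$, this is a Hankel matrix of order $r$ with independent Gaussian input, scaled by $(\eps m)^{-1/2}\sim r^{-1/2}$. Therefore the expected ESD of $(xT+S)/(\tau\sqrt\eps)$ tends to $F_H(\cdot-y)$. As $F_H$ is continuous and symmetric, \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Insert Proposition \ref{prop:zeta} in \eqref{eq:shift}, and note that
\[
\Arg(b+\Gamma(x))-\pi\,\I(\sigma=-1)=\Arg(\ell+\sigma+\sigma\Gamma(x)).
\]
This function and $\bar F_H$ are continuous on $(0,\infty)$ and have limits at both ends. So multiplying their arguments by $1+O(\eps)$ changes them by $o(1)$, uniformly. Now replace $x$ by $x\sqrt{\theta/\ell}$, divide by $\theta$, and use the uniform expansion
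\[
\frac{e^{-\theta x^2/\ell}}{2\theta}=\frac{e^{-x^2}}{2\ell}-\eps\,\frac{\sigma(1+x^2)e^{-x^2}}{2\ell^2}+O(\eps^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:modes}]
By \cite[Theorem 1.2]{BDJ}, $F_H$ is not convex on $(-\infty,0)$. By symmetry it is not concave on $(0,\infty)$. So there are $0<y_0<y_1<y_2$ such that its mean densities on $(y_0,y_1]$ and $(y_1,y_2]$ satisfy $\alpha_1<\alpha_2$. Take the intervals
\[
(y_0s_\eps,y_1s_\eps],\quad(y_1s_\eps,y_2s_\eps],\quad(\sqrt\eps,2\sqrt\eps],\quad(\tfrac12,1],\quad(2,3].
\]
We have $s_\eps^2=o(\eps)$, and $\Psi_{1,-1}$ has a finite limit at $0$. Hence \eqref{eq:layer} gives
\begin{gather*}
a_i=(\alpha_i+o(1))\sqrt{\eps\log(1/\eps)}\quad(i=1,2),\qquad a_3=(\tfrac32+o(1))\sqrt\eps,\\
a_4\to e^{-1/4}-e^{-1},\qquad a_5\to\tfrac12(e^{-4}-e^{-9}).
\end{gather*}
The inequalities follow. A density that first increases and then decreases on $(0,\infty)$ cannot have $a_3<\min(a_2,a_4)$, so $F_{1-\eps}$ is not bimodal.
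\end{proof}

\section{Word limits}\label{sec:words}
In this section we find the singularities of the sum \eqref{eq:repr}, show that they do not cancel, and then pass from moments to test functions.

Let $G=(V,E)$ be connected, with $|V|\ge2$. For $\emptyset\ne S\subsetneq V$, let $d(S)$ be the number of edges between $S$ and its complement, and put $x(S)=\sum_{v\in S}x_v$. The \emph{walls} of $S$ are the hyperplanes
\[
\{x\in\R_0^V:x(S)=j\},\qquad j=-\tfrac{d(S)}2,\,-\tfrac{d(S)}2+1,\dots,\tfrac{d(S)}2 .
\]
Walls of $S$ and $S'$ are parallel only if $S'$ is $S$ or its complement. The components of the complement of all the walls are the \emph{chambers}. The next lemma is a standard property of box splines \cite{dBHR,BoV}. We prove it in the form that we need.

\begin{lemma}\label{lem:wall}
On each chamber, $M_G$ agrees almost everywhere with a polynomial of degree at most $|E|-|V|+1$. If two chambers share a facet in the wall $x(S)=j$, their polynomials differ by a multiple of $(x(S)-j)^{d(S)-1}$.
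\end{lemma}

\begin{proof}
We use induction on $|E|$. Let $v_e$ be the image under $\partial$ of the unit flow on $e$. These vectors span $\R_0^V$, and in the sense of distributions
\begin{equation}\label{eq:der}
D_{v_e}M_G=M_{G-e}(\cdot+v_e/2)-M_{G-e}(\cdot-v_e/2).
\end{equation}
If $e$ is a bridge, the right side is supported on the two walls of a set with $d=1$. If $e$ is not a bridge, the induction hypothesis applies to $G-e$, and translation by $\pm v_e/2$ sends the walls of any $S$ in $G-e$ to walls of $S$ in $G$. So on each chamber, all first derivatives of $M_G$ are zero or polynomials of degree at most $|E|-|V|$. This proves the first claim.

For the second claim we may assume $d(S)\ge2$. Take a ball centered on the common facet that meets no other wall. In this ball the derivatives \eqref{eq:der} along bridges vanish. The others are bounded functions, whose polynomials on the two sides differ by multiples of $(x(S)-j)^{d(S)-2}$. Thus $M_G$ has a Lipschitz version in the ball. The difference of its two polynomials vanishes on the wall, and all its first derivatives are divisible by $(x(S)-j)^{d(S)-2}$. The claim follows. For a tree only the bridge case occurs, so the argument also starts the induction.
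\end{proof}

In $G_w$, as many edges leave a set $S$ as enter it. So $d(S)=2c(S)$ for an integer $c(S)\le k$, and the walls of $S$ lie at the integers $|j|\le c(S)$. Clearly
\begin{equation}\label{eq:support}
M_w(x)=0\quad\text{if }|x(S)|>c(S)\text{ for some }S .
\end{equation}
Single nodes have $c\le2$. Hence the sum \eqref{eq:repr} is locally finite, and only $\gamma=0$ contributes for $\theta<1/2$. By scaling, $\theta^{k+1}M_w(\gamma/\theta)$ is the volume of
\[
\mathcal P_\theta(\gamma)=\{y\in[-\theta/2,\theta/2]^E:\partial y=\gamma\}.
\]

\begin{lemma}\label{lem:upper}
Let $w$ be a symmetric word of length $2k$.

\noindent(a) Between consecutive positive fractions with denominators at most $k$, and below the first of them, $p_\theta(w)$ is a polynomial in $1/\theta$ of degree at most $k+1$.

\noindent(b) If $\kappa=\kappa(\theta_0)<\infty$, then $\theta\mapsto p_\theta(w)$ is $C^{\kappa-1}$ near $\theta_0$, and the jump of its $\kappa$-th derivative at $\theta_0$ is non-negative. The same holds for each term of \eqref{eq:repr}.
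\end{lemma}

\begin{proof}
The term $\gamma=0$ is constant. Fix $\gamma\ne0$ and $\theta_0>0$, and let $f(\theta)=M_w(\gamma/\theta)$. Choose a ball around $\gamma/\theta_0$ that meets only the walls through its center. Inside it the chambers are cones with apex at the center. So the points $\gamma/\theta$ with $\theta$ slightly above $\theta_0$ lie in the closure of one chamber, and the same is true below $\theta_0$. Let $P_+$ and $P_-$ be the polynomials of these two chambers. Since $M_w$ is continuous, $f(\theta)=P_\pm(\gamma/\theta)$ on the respective sides.

Join the two chambers by a path in the ball that crosses one wall at a time, say the walls $x(S_l)=j_l$. Then $\gamma(S_l)=j_l\theta_0$, and Lemma \ref{lem:wall} gives polynomials $Q_l$ with
\begin{equation}\label{eq:cross}
(P_+-P_-)(\gamma/\theta)=\sum_l\Big(j_l\,\frac{\theta_0-\theta}{\theta}\Big)^{2c(S_l)-1}Q_l(\gamma/\theta).
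\end{equation}
The terms with $j_l=0$ vanish identically. If $j_l\ne0$, then $\theta_0=\gamma(S_l)/j_l$ is rational, and its reduced denominator $q$ satisfies
\[
q\le|j_l|\le c(S_l)\le k .
\]
This proves (a). For (b) we distinguish two cases.

\medskip\noindent
\textbf{Case I: $\theta_0=p/q>1/2$.}
The right side of \eqref{eq:cross} is $O(|\theta-\theta_0|^{2q-1})$, so $f$ is $C^{2q-2}$ near $\theta_0$. Its derivative of order $2q-1$ can jump only if $|j_l|=c(S_l)=q$ for some $l$. In that event $|\gamma(S_l)|/\theta>c(S_l)$ for $\theta<\theta_0$, so $f$ vanishes to the left of $\theta_0$ by \eqref{eq:support}. Since $f\ge0$, the jump is non-negative.

\medskip\noindent
\textbf{Case II: $\theta_0=1/2$.}
Here $f$ vanishes to the left of $\theta_0$, so it suffices to prove $f(\frac12+h)=O(h^4)$ as $h\downarrow0$. By compactness we may assume that $\mathcal P_{1/2}(\gamma)$ contains a flow $y^0$, since otherwise $f$ vanishes near $1/2$.

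Choose nodes $a,b$ with $\gamma_a\ge1$ and $\gamma_b\le-1$. In $y^0$ no edge carries more than $1/4$. So there are no loops at $a$ or $b$, each edge at $a$ carries $1/4$ away from $a$, and each edge at $b$ carries $1/4$ towards $b$. For the same reason, every flow in $\mathcal P_{1/2+h}(\gamma)$ is within $O(h)$ of $y^0$ on these edges.

Contract all the other edges, and call the resulting graph $G'$. Each of its nodes has equal in-degree and out-degree, and its cycle rank is
\[
\mu=1+\sum_{v\in G'}\big(\tfrac12\deg v-1\big)\ge3 .
\]
Take a spanning tree of $G_w$ that extends a maximal forest of contracted edges. Exactly $\mu$ non-tree edges meet $a$ or $b$. Hence $f(\frac12+h)=O(h^\mu)$, and it remains to rule out $\mu=3$.

If $\mu=3$, every node of $G'$ other than $a,b$ has degree two, and its neighbors lie in $\{a,b\}$. Its net outflow under $y^0$ is an integer, so it cannot be joined twice to $a$ or twice to $b$. Thus $G'$ consists of two directed paths from $a$ to $b$ and two from $b$ to $a$. The word $w$ traces a single closed trail, ignoring directions, through all the edges of $G'$. In this trail the two edges leaving $a$ are consecutive at $a$, and the two edges entering $b$ are consecutive at $b$. So the trail closes up after using only the two paths from $a$ to $b$. This is a contradiction.
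\end{proof}

\begin{lemma}\label{lem:lower}
If $\kappa(\theta_0)<\infty$, the jump in Lemma \ref{lem:upper}(b) is strictly positive for some symmetric word.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:upper}(b), it suffices to find $w$ and $\gamma$ such that $\mathcal P_\theta(\gamma)$ is empty for $\theta<\theta_0$, while $\mathcal P_{\theta_0+h}(\gamma)$ has volume at least a positive constant times $h^{\kappa(\theta_0)}$ for small $h>0$.

For $\theta_0=1/2$ take $w=abcabc$. Its graph is a triangle with doubled sides. Send $1/4$ along each edge from $a$ to $b$, from $a$ to $c$ and from $c$ to $b$. This flow lies in $\mathcal P_{1/2}(\gamma)$ with $\gamma=(1,-1,0)$. The set $\mathcal P_{1/2+h}(\gamma)$ contains all flows within $h/2$ of it in the four-dimensional space $\{\partial y=\gamma\}$, which is enough.

Now let $\theta_0=p/q>1/2$ and $t=\theta_0/2$. Call an edge \emph{slack} if it carries less than $t$ in absolute value. We construct a graph with a flow, and then turn the graph into a word.

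\smallskip\noindent
\emph{Step 1: a ring.} For $i\in\Z/q\Z$ take nodes $a_i,b_i,b_i'$. Join $b_i$ to $b_i'$, and join each of them to $a_i$ and to $a_{i+1}$. Give each $b_i$ and $b_i'$ one more, external, edge carrying $t$ outwards. All degrees are now four. We claim that there is a flow on the internal edges, slack on all of them, for which every node has an integer net outflow.

Suppose that $\theta_0\le1$. Choose $z_i\in[\theta_0-1,\theta_0)$ with $z_i\equiv-i\theta_0\pmod1$, and put $\alpha=(1-t)/3$.
\begin{itemize}
\item If $z_i>0$, send $z_i/2$ from $a_i$ to each of $b_i,b_i'$, send $(z_i-\theta_0)/2$ from each of these to $a_{i+1}$, and send nothing between them.
\item If $z_i\le0$, send $\alpha$ from $b_i$ to each of $a_i,b_i',a_{i+1}$. From $b_i'$ send $-z_i-\alpha$ to $a_i$, and $z_i+1-\theta_0-\alpha$ to $a_{i+1}$.
\end{itemize}
In both cases $b_i$ and $b_i'$ have net outflow $0$ or $1$. Together they receive $z_i$ from $a_i$, and they pass on to $a_{i+1}$ an amount congruent to $z_{i+1}$ modulo $1$. So all net outflows are integers.

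Slackness is clear in the first case. In the second, $0<\alpha<t$ because $t>1/4$. The other two amounts lie in $[-\alpha,1-2t-\alpha]$, and $1-2t-\alpha=(2-5t)/3<t$.

If $\theta_0>1$, use the first rule for every $i$ and reduce each amount modulo $1$ to $[-\frac12,\frac12]$. This proves the claim.

\smallskip\noindent
\emph{Step 2: a word.} Take a second copy of the ring with the flow reversed, and identify corresponding external edges. We get a $4$-regular graph with two connected sides $S$ and $S^c$, and a flow with integer net outflows. The $2q$ edges of the cut each carry $t$ from $S$ to $S^c$, and all other edges are slack. No node meets more than one cut edge.

Direct the edges along an Euler circuit, recording flow against an edge as negative. At each node, pair the two incoming edges and pair the two outgoing edges. This splits the edge set into closed trails.

Suppose that two different trails contain edges $e$ and $e'$ internal to the same side. Subdivide $e$ and $e'$ and identify the two new nodes, keeping directions and flows. The pairing at the new node merges the two trails, and all the properties above persist. Repeat this until the internal edges of each side lie in one trail. Every cut edge is paired with an internal edge at both of its ends, so only one trail now remains.

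The visits of this trail to nodes alternate between outgoing pairs and incoming pairs, and each node has one visit of each kind. Listing the nodes from an outgoing visit onwards gives a symmetric word $w$ whose graph is the one constructed. Let $y^0$ be the flow and $\gamma=\partial y^0$.

\smallskip\noindent
\emph{Step 3: the volume.} We have $c(S)=q$ and $\gamma(S)=q\theta_0$, so $\mathcal P_\theta(\gamma)$ is empty for $\theta<\theta_0$. Choose a spanning tree with exactly one cut edge. Change $y^0$ by at most $h/(4q)$ on each of the other $2q-1$ cut edges, and by at most a small fixed constant on each remaining non-tree edge. Adjust the tree edges so that $\partial y=\gamma$ still holds. The total flow across the cut is unchanged, so the cut edge in the tree changes by at most $h/2$. For small $h$ all internal edges stay slack. These flows lie in $\mathcal P_{\theta_0+h}(\gamma)$, and they fill a volume of order $h^{2q-1}$.
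\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Fix an integer $\nu\ge0$. The set $\{\theta:\kappa(\theta)\le\nu\}$ is locally finite. Let $I\subset(0,\infty)$ be a compact interval whose interior avoids it. We show that $\Phi_g\in C^\nu(I)$ for every test function $g$, with one-sided derivatives at the endpoints. This gives (ii) and the first assertion of (iii). For polynomials it follows from Lemma \ref{lem:upper} and the constancy of $F_\theta$ on $(0,1/2]$.

Choose an integer $N$ with $I\subset I'=[1/N,N]$. Let $L\ge N$, and let $f$ be a real linear combination of $\beta_0^{(\theta)},\beta_2^{(\theta)},\dots,\beta^{(\theta)}_{2L}$. The fractions with denominators at most $L$ cut $I'$ into intervals of length at least $L^{-2}$. On each of them, $f$ is a polynomial in $1/\theta$ of degree at most $L+1$. Markov's inequality states that $\sup|P'|\le2d^2|J|^{-1}\sup|P|$ for a polynomial $P$ of degree $d$ on an interval $J$. Applying it up to $\nu$ times on each piece gives
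\begin{equation}\label{eq:markov}
\|f\|_{C^\nu(I)}\le CL^{4\nu}\sup_{I'}|f|,\qquad C=C(N,\nu).
\end{equation}

For real $s$, consider the characteristic function
\[
\varphi_\theta(s)=\int e^{isx}\,dF_\theta(x)=\sum_{k\ge0}\frac{(-1)^ks^{2k}}{(2k)!}\beta^{(\theta)}_{2k}.
\]
On $I'$ we have $\beta_{2k}^{(\theta)}\le k!(N+1)^k$ by \eqref{eq:repr}. So the $k$-th term is at most $((N+1)s^2/k)^k$ in absolute value. This is at most $2^{-k}$ for $k\ge L=\lceil2(N+1)(1+s^2)\rceil$. Since $|\varphi_\theta(s)|\le1$, the sum of the terms with $k\le L$ is bounded by $2$ on $I'$.

Apply \eqref{eq:markov} once to this partial sum, and separately to each later term with $k$ in place of $L$. The series converges in $C^\nu(I)$, and
\begin{equation}\label{eq:growth}
\|\theta\mapsto\varphi_\theta(s)\|_{C^\nu(I)}\le2CL^{4\nu}+C\sum_{k>L}k^{4\nu}2^{-k}\le C'(1+s^2)^{4\nu}.
\end{equation}
The same bound on the later terms shows that $\int e^{sx}dF_\theta=\sum_ks^{2k}\beta_{2k}^{(\theta)}/(2k)!$ converges in $C^\nu(I)$. If $g$ is a Schwartz function, then
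\[
\Phi_g(\theta)=\frac1{2\pi}\int\hat g(s)\varphi_\theta(s)\,ds,
\]
and \eqref{eq:growth} allows us to differentiate $\nu$ times under the integral. Hence $\Phi_g\in C^\nu(I)$ in all cases.

Finally, take $\nu=\kappa(\theta_0)<\infty$, and use short intervals on the two sides of $\theta_0$. Let $\omega_k$ be the jump of the $\nu$-th derivative of $\beta_{2k}^{(\theta)}$. By Lemmas \ref{lem:upper} and \ref{lem:lower}, all $\omega_k$ are non-negative and at least one is positive. The jump for $g=e^{sx}$ is $\sum_k\omega_ks^{2k}/(2k)!$, which is positive for $s\ne0$.

For a Schwartz function $g$, the jump is $(2\pi)^{-1}\int\hat g(s)\Omega(s)\,ds$, where
\[
\Omega(s)=\sum_k\frac{(-1)^k\omega_ks^{2k}}{(2k)!}.
\]
This everywhere convergent power series is not identically zero, and it has polynomial growth on $\R$ by \eqref{eq:growth}. So the jump, as a functional of $g$, is a non-zero tempered distribution. It cannot vanish on the dense subspace $C_c^\infty(\R)$.
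\end{proof}

\begin{exm}
The singularity at $1/2$ is already visible in the sixth moment. For $w=abcabc$, the net flows along the three doubled sides of the triangle must agree modulo $1$. Therefore
\[
\theta^4p_\theta(abcabc)=\int_0^1\Big(\sum_{j\in\Z}(\theta-|u-j|)_+\Big)^3du .
\]
The other five symmetric words of length six are Catalan, and each has word limit $1$ for $\theta\le1$ \cite[Corollary 4.1]{BBM}. Evaluating the integral gives
\[
\beta_6^{(\theta)}=\frac{11}2+\frac12\Big(2-\frac1\theta\Big)_+^4,\qquad0<\theta\le1 .
\]
This passes from the Hankel value $11/2$ to the Reverse Circulant value $6$, and it has exactly three derivatives at $\theta=1/2$.
\end{exm}

\end{document}
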